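# Simultaneous structures in convex signal recovery: lower bounds linear in the rank for all small semidefinite regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals with several structures are often reconstructed by combining one norm for each structure. Kliesch, Szarek and Jung bounded from below the number of Gaussian measurements needed by the best such combination, the optimally weighted maximum. Their bound depends on the Lipschitz constants of the norms, so it leaves room for better designed regularizers.

Here we prove a lower bound that depends on the regularizer only through the size of its semidefinite description. It applies to sums of $r$ independent atoms and shows, under a covariance condition, that every atom has to be paid for. For $n\times n$ matrices composed of $r$ rank-one terms with $s$-sparse factors and $rs\le n$, every regularizer of polynomial size needs $\Omega(r\min\{n,s^2\}/\log^2 n)$ measurements. For tensors of order $L$ and rank $r\le n$ it needs $\Omega(rn^{L/2}/\log^L n)$. Up to logarithms, these bounds are optimal for matrices and for tensors of even order. The main new step is a deconvolution of the Gaussian measure that hides many planted atoms at once from polynomials of low degree.

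## 1 Introduction

Convex optimization recovers sparse vectors and low-rank matrices from nearly as few measurements as they have parameters. For signals with several structures at once, the known tractable convex programs need many more. The standard examples are sparse low-rank matrices and low-rank tensors. We show that, for a wide range of ranks, this loss is shared by all semidefinite programs of moderate size.

### 1.1 Problem statement

Let $V=\mathbb R^d$ with $d\ge2$, and let $\mathcal A:V\to\mathbb R^m$ have independent standard Gaussian entries. A signal $x_0$ is to be reconstructed with a regularizer $f$ by solving

$$\min f(x)\quad\text{subject to}\quad \mathcal A(x)=\mathcal A(x_0).\tag{1}$$

We write $p_{\rm success}$ for the probability over $\mathcal A$ that $x_0$ is the unique minimizer. Given norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(k)}$, their best combination is the optimally weighted maximum

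$$f(x)=\max_{i\in[k]}\ \|x\|_{(i)}/\|x_0\|_{(i)}.\tag{2}$$

Kliesch, Szarek and Jung [1, Theorem 5] give for (2) the bound $p_{\rm success}\le4\exp(-(\kappa-m)^2/(8\kappa))$ for $m\le\kappa$, where

$$\kappa=\min_{i\in[k]}\frac{d\,\|x_0\|_{(i)}^2}{L_i^2\|x_0\|_2^2}-2\tag{3}$$

and $L_i$ is the Lipschitz constant of the $i$-th norm. For the $\ell_1$-norm and the nuclear norm, and matrices with flat entries and flat spectrum, (3) has order $r\min\{n,s^2\}$. For the square matricizations of a 4-way tensor it has order $rn^2$, where $r$ is their effective rank.

One additional norm with a large Lipschitz constant can make (3) vacuous. We ask whether any semidefinite regularizer of moderate size really improves on these two rates.

### 1.2 Related work

The bound (3) builds on Oymak et al. [2] and Mu et al. [3]. Atomic norms [4, 5] can need far fewer measurements, but they are intractable in these examples. Rauhut and Stojanac [6] proposed theta bodies as tractable substitutes for tensors. Röhrich and Zhou [7, Conjecture 3] conjectured that $O(rLn)$ measurements suffice for them.

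Lower bounds for general semidefinite programs start from the factorization of slack functions [8], and the first superpolynomial bounds for explicit polytopes are due to Lee, Raghavendra and Steurer [9]. Exponential bounds for combinatorial problems were obtained recently [10, 11, 12]. In particular, [12, Theorem 3.4] shows that a positive semidefinite function on the discrete cube is, after noise, close to a positive semidefinite polynomial of low degree. Our Lemma 3 is a version of this principle. We prove the form we need and claim no novelty for the principle itself.

For linear programs, Fawzi [13] related size to Gaussian width. Brown-Cohen and Raghavendra [14] tested slack factorizations against truncated planted distributions, following the pseudocalibration method [15], and we use the same scheme. Bounds for the sum-of-squares hierarchy with a single planted tensor or sparse vector are in [16, 17].

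### 1.3 Contributions and outline

In Section 2 we prove the general lower bound, Theorem 7. It covers all convex functions with small semidefinite descriptions, and also optimally weighted maxima of norms with such descriptions.

The difficulty is the dependence on the rank. If a unit signal is planted in Gaussian noise as $g+\sqrt\kappa\,x_0$, then the squared norm reveals it once $\kappa\gg\sqrt d$. An argument that needs this model to be undetectable therefore stops near $n$ for matrices and $n^{L/2}$ for tensors, whatever the rank. We pass this barrier by changing the noise so that the planted model has exactly Gaussian low-order moments (Proposition 4). This is a form of quiet planting [18].

Sections 3 and 4 apply the theorem to sparse low-rank matrices and to tensors. They show that both rates above hold, up to logarithms, for every regularizer of polynomial size.

## 2 Lower bounds for convex recovery with semidefinite regularizers

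### 2.1 Setting and preliminaries

We write $\|\cdot\|_2$ for the Euclidean norm of vectors, matrices and tensors, $B_2$ for the unit ball of $V$, and $\|\cdot\|_q$ for Schatten norms. For a random scalar or matrix $F$ we put $\|F\|_{L^q}=(\mathbb E\|F\|_2^q)^{1/q}$. The Gaussian width of $K\subset V$ is $w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g$ is standard Gaussian.

A function on $\{\pm1\}^D$ has an expansion $F(\epsilon)=\sum_S\hat F(S)\epsilon^S$. The noise operator $T_\eta$ multiplies $\hat F(S)$ by $\eta^{|S|}$. Hypercontractivity [19], applied entrywise, gives

$$\|F\|_{L^4}^2\le\sum_S3^{|S|}\|\hat F(S)\|_2^2.\tag{4}$$

The same inequality holds if the signs are replaced by independent standard Gaussians.

An *atom* is a centered random unit vector $\xi\in V$ taking finitely many values. Our signals are

$$x_0=r^{-1/2}(\xi_1+\dots+\xi_r)\tag{5}$$

with independent copies $\xi_i$ of $\xi$. For an integer $p\ge2$ define

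$$\alpha_\ell=\|\mathbb E\,\xi^{\otimes\ell}\|_2^2,\qquad \beta_\ell=\max_{\|T\|_2=1}\operatorname{Var}\langle T,\xi^{\otimes\ell}\rangle,\qquad \Theta=\max_{1\le\ell\le2p}\Big(\frac{\alpha_\ell+r\beta_\ell}{(\ell!)^2}\Big)^{1/\ell}.\tag{6}$$

Note that $r$ multiplies only the variances. In our examples they are so small that the bound on $\Theta$ does not depend on $r$ over a wide range.

We call $x_0$ *regular* if $\frac12\le\|x_0\|_2\le2$. The variable $\|x_0\|_2^2$ has mean $1$ and variance at most $2\alpha_2$. By Chebyshev's inequality, $x_0$ is regular with probability at least $1-4\alpha_2$.

### 2.2 Semidefinite regularizers

A set $K\subset V$ has a *lift of size $N$* if $K=\{\Pi(z):F(z)\succeq0\}$, where $\Pi$ and $F$ are affine maps on a finite-dimensional space and $F$ takes values in the symmetric $N\times N$ matrices. Sizes add under intersection, and a Euclidean ball has a lift of size $d+1$. The unit balls of the $\ell_1$-norm, the $\ell_\infty$-norm and the nuclear norms of matricizations have lifts of size $O(d)$.

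**Lemma 1 (Slack factorization [8]).** *Let $K\neq\emptyset$ have a lift of size $N$. There are matrices $\rho(x)\succeq0$, $x\in K$, of a common order at most $N+1$, such that every affine function that is nonnegative on $K$ equals $\operatorname{Tr}(A\rho(x))$ on $K$ for some $A\succeq0$.*

*Proof.* Restrict $z$ to the affine hull of the feasible set. The kernel of $F$ at a relative interior point is then contained in the kernel of every $F(z)$. After removing it, the system is strictly feasible. Semidefinite duality writes the affine function at $\Pi(z)$ as $\operatorname{Tr}(A_0F(z))+a_0$ with $A_0\succeq0$ and $a_0\ge0$. Choose a feasible preimage $z_x$ of each $x$ and set $\rho(x)=F(z_x)\oplus1$. ∎

We will apply this to affine functions indexed by a cube, and we need to write the smoothed matrices $A$ as squares with rapidly decaying coefficients. We first treat one coordinate.

**Lemma 2 (Two-point inequality).** *Let $1<q\le2$, $a\ge9$, $\eta>0$ and $a\eta^2\le(q-1)/12$. Let $M,H$ be symmetric with $M\pm H\succeq0$. Then there is $\Gamma\succeq0$ of twice their order such that, for $\epsilon=\pm1$ and $\psi_\epsilon=(1,\epsilon/\sqrt a)^T$,*

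$$(\psi_\epsilon\otimes I)^T\Gamma(\psi_\epsilon\otimes I)=M+\epsilon\eta H,\qquad \operatorname{Tr}\Gamma^q\le\tfrac12\operatorname{Tr}(M+H)^q+\tfrac12\operatorname{Tr}(M-H)^q.$$

*Proof.* Since $H$ vanishes on $\ker M$, we may assume $M\succ0$. For $|t|<1$ let $M_t=M+tH$ and $\mathcal J_t(Y)=M_tY+YM_t$. In an eigenbasis of $M_t$, with eigenvalues $\nu_i$, put

$$\mathcal I(t)=\langle H,\mathcal J_t^{q-2}H\rangle=\sum_{i,j}H_{ij}^2(\nu_i+\nu_j)^{q-2}.$$

We have $(1-|t|)\mathcal J_0\preceq\mathcal J_t\preceq2\mathcal J_0$, and $x\mapsto x^{q-2}$ is operator decreasing. Hence $\mathcal I(t)\ge\mathcal I(0)/2$ for $|t|<1$, and $\mathcal I(t)\le2\mathcal I(0)$ for $|t|\le\frac12$. With the usual convention for equal eigenvalues,

$$\frac{d^2}{dt^2}\operatorname{Tr}M_t^q=q\sum_{i,j}H_{ij}^2\frac{\nu_i^{q-1}-\nu_j^{q-1}}{\nu_i-\nu_j}\ge q(q-1)\mathcal I(t).$$

Therefore

$$\tfrac12\operatorname{Tr}(M+H)^q+\tfrac12\operatorname{Tr}(M-H)^q\ge\operatorname{Tr}M^q+\tfrac14q(q-1)\mathcal I(0).\tag{7}$$

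We now factor $M_t$ by Uhlmann's parallel transport [20]. For $|t|\le\frac12$ let $Z_t=\mathcal J_t^{-1}H$. The map $\mathcal J_t^{-1}(Y)=\int_0^\infty e^{-uM_t}Ye^{-uM_t}du$ preserves order and sends $2M_t$ to $I$. As $\pm H\preceq2M_t$, we get $-I\preceq Z_t\preceq I$.

Solve $\dot C_t=C_tZ_t$ with $C_0=M^{1/2}$. Then $C_t^TC_t=M_t$, since both sides solve $\dot Y=Z_tY+YZ_t$ with the same initial value. The matrix $W_t=C_tC_t^T$ satisfies $-2W_t\preceq\dot W_t\preceq2W_t$. Since $\eta<1/10$, it follows that $W_u\preceq e^{4\eta}W_t\preceq\frac32W_t$ for $|u|,|t|\le\eta$.

Put $C_{\rm e}=\frac12(C_\eta+C_{-\eta})$ and $C_{\rm o}=\frac12(C_\eta-C_{-\eta})$, and define

$$\Gamma=[\,C_{\rm e}\ \ \sqrt a\,C_{\rm o}\,]^T[\,C_{\rm e}\ \ \sqrt a\,C_{\rm o}\,].$$

The first assertion holds because $C_{\rm e}+\epsilon C_{\rm o}=C_{\epsilon\eta}$.

The nonzero eigenvalues of $\Gamma$ are those of $R=C_{\rm e}C_{\rm e}^T+aC_{\rm o}C_{\rm o}^T$. Let $\operatorname{avg}$ denote the average over $|t|\le\eta$. Then $C_{\rm o}=\eta\operatorname{avg}C_tZ_t$, and convexity of $Y\mapsto YY^T$ gives

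$$C_{\rm e}C_{\rm e}^T\preceq\tfrac12(W_\eta+W_{-\eta}),\qquad C_{\rm o}C_{\rm o}^T\preceq\eta^2\operatorname{avg}C_tZ_t^2C_t^T.$$

Thus $R\preceq3W_t$, and so $R^{q-1}\preceq3W_t^{q-1}$, for all $|t|\le\eta$. Also $C_{\rm e}^TC_{\rm e}+C_{\rm o}^TC_{\rm o}=M$, which gives $\operatorname{Tr}(C_{\rm e}C_{\rm e}^T)^q\le\operatorname{Tr}M^q$. Convexity of $Y\mapsto\operatorname{Tr}Y^q$ and the identity $C_t^TW_t^{q-1}C_t=M_t^q$ now yield

$$\operatorname{Tr}R^q-\operatorname{Tr}M^q\le qa\operatorname{Tr}(R^{q-1}C_{\rm o}C_{\rm o}^T)\le3qa\eta^2\operatorname{avg}\operatorname{Tr}(M_t^qZ_t^2).$$

Finally,

$$\operatorname{Tr}(M_t^qZ_t^2)=\frac12\sum_{i,j}H_{ij}^2\frac{\nu_i^q+\nu_j^q}{(\nu_i+\nu_j)^2}\le\tfrac12\mathcal I(t)\le\mathcal I(0).$$

Comparison with (7) completes the proof. ∎

**Lemma 3 (Smoothing).** *Let $A$ map $\{\pm1\}^D$ to positive semidefinite matrices of order $N$. Let $\theta\ge4$ and $\eta=(12e\theta(1+\log D))^{-1/2}$. Then $T_\eta A=B^TB$ for a function $B$ with rectangular matrix values such that*

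$$\sum_S\theta^{|S|}\|\hat B(S)\|_2^2\le2\sqrt N\,\|\operatorname{Tr}A\|_{L^2}.$$

*Proof.* Take $a=e\theta$, and let $q$ be the exponent conjugate to $q'=2+\log D$. Apply Lemma 2 in the first coordinate, separately for each value of the other coordinates. The result is a positive semidefinite function of order $2N$ in $D-1$ variables. Repeat this for the remaining coordinates.

Compression by a fixed matrix commutes with noise in the other coordinates. So we end with one matrix $\Gamma\succeq0$ of order $2^DN$ such that

$$\Psi_\epsilon^T\Gamma\Psi_\epsilon=T_\eta A(\epsilon),\qquad\Psi_\epsilon=\psi_{\epsilon_D}\otimes\dots\otimes\psi_{\epsilon_1}\otimes I_N,$$

and $\|\Gamma\|_q\le(\mathbb E\operatorname{Tr}A^q)^{1/q}\le\|\operatorname{Tr}A\|_{L^2}$.

Set $B(\epsilon)=\Gamma^{1/2}\Psi_\epsilon$. The sum in the statement equals $\operatorname{Tr}(\Gamma W)$ with $W=\operatorname{diag}(1,1/e)^{\otimes D}\otimes I_N$. Since $\|W\|_{q'}^{q'}=N(1+e^{-q'})^D\le eN$ and $q'\ge2$, Hölder's inequality gives the claim. ∎

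### 2.3 Planting many atoms

Let $\mathcal P_j$ be the space of polynomials on $V$ of degree at most $j$, with the norm $\|F\|=\|F(g)\|_{L^2}$. We look for a noise that becomes Gaussian when $r$ scaled atoms are added to it. Such a probability measure does not exist in general. However, its moments can be defined formally, and we only need the resulting functional to be nonnegative on squares of low degree.

**Proposition 4 (Quiet planting).** *Let $\lambda=(32p\Theta)^{-1/2}$. There is a linear functional $\Lambda$ on $\mathcal P_{2p}$, depending on $\xi_1,\dots,\xi_r$, such that*

1. *$\Lambda(1)=1$ and $\Lambda(\langle\cdot,v\rangle)=\lambda\sqrt r\,\langle x_0,v\rangle$ for all $v\in V$;*
2. *$\mathbb E\,\Lambda(F)^2\le2\|F\|^2$ for every fixed $F\in\mathcal P_{2p}$;*
3. *$\Lambda(P^2)\ge0$ for all $P\in\mathcal P_p$ and all values of the atoms.*

*Proof.* Let $\tau_\xi F=F(\cdot+\lambda\xi)$ and $\bar\tau=\mathbb E\tau_\xi$. These operators commute. Since $\bar\tau-1$ lowers the degree, $\bar\tau$ is invertible on every $\mathcal P_j$. Define

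$$\Lambda(F)=\mathbb E_g\big[(\bar\tau^{-r}\tau_{\xi_1}\cdots\tau_{\xi_r}F)(g)\big].$$

Property 1 holds because $\xi$ is centered, so that $\bar\tau$ fixes affine functions.

For $F\in\mathcal P_{2p}$, Taylor's formula and the Hermite expansion give

$$\tau_\xi F=\sum_{\ell=0}^{2p}\frac{\lambda^\ell}{\ell!}\langle\nabla^\ell F,\xi^{\otimes\ell}\rangle,\qquad\mathbb E\|\nabla^\ell F(g)\|_2^2\le(2p)^\ell\|F\|^2.$$

As $\lambda\sqrt{2p\Theta}=1/4$, the triangle inequality and (6) imply

$$\|(\bar\tau-1)F\|\le\sum_{\ell=1}^{2p}\frac{(\lambda\sqrt{2p})^\ell}{\ell!}\sqrt{\alpha_\ell}\,\|F\|\le\frac{\|F\|}3,$$

$$\big(\mathbb E\|(\tau_\xi-\bar\tau)F\|^2\big)^{1/2}\le\sum_{\ell=1}^{2p}\frac{(\lambda\sqrt{2p})^\ell}{\ell!}\sqrt{\beta_\ell}\,\|F\|\le\frac{\|F\|}{3\sqrt r}.$$

In particular $\|\bar\tau^{-1}\|\le3/2$. The operator $\phi_\xi=(\tau_\xi-\bar\tau)\bar\tau^{-1}$ therefore satisfies

$$\mathbb E\phi_\xi=0,\qquad\mathbb E\|\phi_\xi F\|^2\le\frac{\|F\|^2}{4r}.\tag{8}$$

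We have $|\Lambda(F)|\le\|\prod_i(1+\phi_{\xi_i})F\|$. Averaging over one atom at a time with (8) gives $\mathbb E\Lambda(F)^2\le(1+\frac1{4r})^r\|F\|^2$. This proves property 2.

Translations map squares to squares. For property 3 it thus suffices to show $\mathbb E_g\bar\tau^{-r}(P^2)\ge0$ on $\mathcal P_p$. The operator $\bar\tau^{-r}$ can be far from the identity, so we first change variables. Define quadratic forms on $\mathcal P_p$ by

$$Q_j(P)=\mathbb E_g\,\bar\tau^{-j}\big((\bar\tau^jP)^2\big),\qquad 0\le j\le r.$$

The decomposition of a second moment into squared mean and variance reads

$$\bar\tau(P^2)=\mathbb E_\xi(\tau_\xi P)^2=(\bar\tau P)^2+\mathbb E_\xi(\bar\tau\phi_\xi P)^2.$$

Replace $P$ by $\bar\tau^jP$ and apply $\mathbb E_g\bar\tau^{-j-1}$. This gives

$$Q_j=(1+\Phi)Q_{j+1},\qquad\text{where}\quad(\Phi Q)(P)=\mathbb E_\xi Q(\phi_\xi P).$$

Give quadratic forms the norm $\sup_{\|P\|\le1}|Q(P)|$. By (8), $\|\Phi\|\le1/(4r)$. Since $Q_0(P)=\|P\|^2$, the binomial series for $(1+\Phi)^{-r}$ yields

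$$\|Q_r-Q_0\|\le\Big(1-\frac1{4r}\Big)^{-r}-1\le\frac13.$$

Hence $Q_r\ge0$. As $\bar\tau^r$ maps $\mathcal P_p$ onto itself, property 3 follows. ∎

### 2.4 Lower bounds on the number of measurements

We combine smoothing and planting to bound the width of any set with a small lift that contains even a small fraction of the signals.

**Proposition 5 (Width of sets with small lifts).** *Let $K\subset2B_2$ have a lift of size at most $e^p-1$, and let $d\le e^p$. Suppose that the event $E_0=\{x_0\text{ is regular and }x_0\in K\}$ has probability at least $e^{-p}$. Then, with an absolute constant $c_1>0$,*

$$w(K)\ge\frac{c_1}p\sqrt{\frac r\Theta}-5\sqrt p.$$

*Proof.* **Normalization.** Take $\rho$ from Lemma 1 and let $\bar\rho=\mathbb E[\rho(x_0)\mid E_0]$. We use $\rho$ only on $E_0$. Restricting to the range of $\bar\rho$ and conjugating by $\bar\rho^{-1/2}$, we may assume that $\bar\rho$ is an identity matrix of order at most $e^p$.

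By Markov's inequality, $E_1=E_0\cap\{\operatorname{Tr}\rho(x_0)\le2e^p\}$ has probability at least $e^{-p}/2$. Property 2 of Proposition 4, applied entrywise, then gives

$$\mathbb E\big[\|\Lambda(F)\|_2\ \big|\ E_1\big]\le2e^{p/2}\|F\|_{L^2}\tag{9}$$

for every fixed scalar or matrix polynomial $F$ of degree at most $2p$.

**The slack function.** Let $b=\lceil e^{12p}\rceil$ and $D=db$. Let $U:V\to\mathbb R^D$ be the isometry that repeats each coordinate $b$ times and divides by $\sqrt b$. On $\{\pm1\}^D$ put $h(\epsilon)=\sup_{x\in K}\langle\epsilon,Ux\rangle$. Jensen's inequality gives $0\le\mathbb Eh\le\sqrt{\pi/2}\,w(K)$.

The function $h$ is convex and 2-Lipschitz, so $\mathbb P(h>\mathbb Eh+t)\le e^{-t^2/32}$ [21, Theorem 6.10]. Set

$$t_0=\mathbb Eh+\sqrt{32p}\ge8,\qquad h_+=\max\{h-t_0,0\}.$$

Integrating the tail gives $\|h_+\|_{L^2}^2\le32e^{-p}$. By Lemma 1 there are matrices $A(\epsilon)\succeq0$ such that, on $E_0$,

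$$t_0+h_+(\epsilon)-\langle\epsilon,Ux_0\rangle=\operatorname{Tr}\big(A(\epsilon)\rho(x_0)\big).\tag{10}$$

Averaging over $E_0$ shows $\|\operatorname{Tr}A\|_{L^2}\le t_0+\|h_+\|_{L^2}+2\le2t_0$.

Apply Lemma 3 with $\theta=3e^{10}$. Since $\log D\le14p$, the resulting $\eta$ is at least an absolute constant times $p^{-1/2}$. We obtain $T_\eta A=B^TB$ with

$$\sum_S\theta^{|S|}\|\hat B(S)\|_2^2\le\Omega:=4e^{p/2}t_0.$$

Let $P$ be the part of $B$ of degree at most $p$. By (4),

$$\|B^TB-P^TP\|_{L^2}\le(\|B\|_{L^4}+\|P\|_{L^4})\|B-P\|_{L^4}\le2e^{-5p}\Omega.\tag{11}$$

**Passage to Gaussian variables.** Let $G\in\mathbb R^D$ be standard Gaussian, and let $\mathsf E$ be conditional expectation given $g=U^TG$. For a function $F$ on the cube, define $\mathcal GF$ by truncating its multilinear expansion at degree $2p$, evaluating at $G$ and applying $\mathsf E$. The result is a polynomial in $g$ of degree at most $2p$. The map $\mathcal G$ is an $L^2$ contraction, fixes constants, and sends $\langle\epsilon,Ux\rangle$ to $\langle g,x\rangle$.

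Put $\Sigma=\mathsf E[P(G)^TP(G)]$. Write $G=Ug+G^\perp$ with $G^\perp$ independent of $g$. This shows that $\operatorname{Tr}(\Sigma\rho)$ is an average of sums of squares from $\mathcal P_p$ whenever $\rho\succeq0$. Hence

$$\Lambda\big(\operatorname{Tr}(\Sigma\rho(x_0))\big)\ge0\quad\text{on }E_0.\tag{12}$$

Let $\mathsf R$ be the orthogonal projection onto the complement of the multilinear polynomials in $G$. Each variable has degree at most two in $P(G)^TP(G)$. Writing $G_i^2=1+(G_i^2-1)$, we find

$$\Sigma-\mathcal G(P^TP)=\mathsf E\mathsf R[P(G)^TP(G)].$$

Both projections preserve each Wiener chaos, and we identify the $\ell$-th chaos with symmetric tensors of order $\ell$. The range of $\mathsf E$ then consists of tensors $U^{\otimes\ell}T$, while $\mathsf R$ keeps the entries with a repeated index. The entry of $U^{\otimes\ell}T$ at $((i_1,j_1),\dots,(i_\ell,j_\ell))\in([d]\times[b])^\ell$ does not depend on the $j$'s, and a repeated index requires two equal $j$'s. So $\|\mathsf E\mathsf R\|^2=\|\mathsf R\mathsf E\|^2\le\binom\ell2/b$ on this chaos.

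By the Gaussian form of (4), it follows that

$$\|\Sigma-\mathcal G(P^TP)\|_{L^2}\le2p\,b^{-1/2}\Omega\le2e^{-5p}\Omega.$$

Together with (11), the error $\Delta=\mathcal GT_\eta A-\Sigma$ satisfies $\|\Delta\|_{L^2}\le4e^{-5p}\Omega$.

**Testing the identity.** Applying $\mathcal GT_\eta$ to (10) gives the polynomial identity

$$t_0+\mathcal GT_\eta h_+-\eta\langle g,x_0\rangle=\operatorname{Tr}(\Sigma\rho(x_0))+\operatorname{Tr}(\Delta\rho(x_0)).$$

Now apply $\Lambda$ and average over $E_1$. On $E_1$ we have $\Lambda(\langle\cdot,x_0\rangle)\ge\lambda\sqrt r/4$ and $\|\rho(x_0)\|_2\le2e^p$. So (9) and (12) give

$$\frac{\eta\lambda\sqrt r}4\le t_0+2e^{p/2}\|h_+\|_{L^2}+4e^{3p/2}\|\Delta\|_{L^2}\le t_0+12+64e^{-3p}t_0\le4t_0.$$

The claim follows from the values of $\eta$ and $\lambda$ and from $t_0\le\sqrt{\pi/2}\,w(K)+\sqrt{32p}$. ∎

A standard use of Gordon's comparison theorem [22] turns large width into failure of recovery.

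**Proposition 6 (Width and failure).** *Let $K\subset2B_2$ be convex with $w(K)\ge4\sqrt\kappa$, let $\|x_0\|_2\le2$, and let $m\le\kappa$. Except with probability $\exp(-(\kappa-m)^2/(8\kappa))$, some $x\in K\setminus\{x_0\}$ satisfies $\mathcal A(x)=\mathcal A(x_0)$.*

*Proof.* We may assume $m<\kappa$. Let $K'=(K-x_0)/4\subset B_2$ and

$$Y=\min_{\|u\|_2=1}\ \sup_{y\in K'}\langle u,\mathcal A(y)\rangle.$$

The increments of $\langle u,\mathcal A(y)\rangle$ have variance $\|y-y'\|_2^2+\langle y,y'\rangle\|u-u'\|_2^2$. Gordon's comparison with $\langle g,y\rangle+\langle g',u\rangle$, for independent standard Gaussian $g,g'$, gives $\mathbb EY\ge\sqrt\kappa-\sqrt m$. Since $Y$ is 1-Lipschitz in $\mathcal A$,

$$\mathbb P(Y\le0)\le e^{-(\sqrt\kappa-\sqrt m)^2/2}\le e^{-(\kappa-m)^2/(8\kappa)}.$$

If $Y>0$, then $0$ is interior to $\mathcal A(K')$, so $\ker\mathcal A$ meets the relative interior of $K'$. As $\dim K'\ge w(K')^2>m$, the intersection contains a segment. ∎

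We can now state the main result. The *type* of $x\neq0$ with respect to $k$ norms is the integer vector $(\lfloor\log_2\|x\|_{(i)}\rfloor)_{i\in[k]}$.

**Theorem 7 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $x_0$ be the signal (5), and let the regularizer in (1) be of one of two kinds.*

*(a) It is a convex function $f:V\to\mathbb R$, not depending on $x_0$, whose sublevel sets have lifts of size at most $N$. In this case put $J=1$.*

*(b) It is the optimally weighted maximum (2) of fixed norms whose unit balls have lifts of total size at most $N$. In this case let $J$ be the number of types of regular signals.*

*Let $p\ge\log(N+d+2)$ be an integer, let $\Theta$ be as in (6), and let*

$$0<\kappa\le\frac{c\,r}{p^2\,\Theta}-p.\tag{13}$$

*Then, with probability at least $1-4\alpha_2-Je^{-p}$ over $x_0$,*

$$p_{\rm success}\le\exp\Big(-\frac{(\kappa-m)^2}{8\kappa}\Big)\qquad\text{for all }m\le\kappa.\tag{14}$$

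*In case (b), the same bound holds for every nondecreasing function of the $k$ norms, including all weighted sums.*

*Proof.* Let $x_0'$ be an independent copy of $x_0$.

In case (a), call a regular $x_0$ good if, with probability at least $e^{-p}$, the copy $x_0'$ is regular and $f(x_0')\le f(x_0)$. The regular signals that are not good have total probability less than $e^{-p}$, as one sees by considering the one with the largest value of $f$. For good $x_0$, Proposition 5 applies to $K=\{f\le f(x_0)\}\cap2B_2$, which has a lift of size at most $N+d+1$.

In case (b), call a regular $x_0$ good if, with probability at least $e^{-p}$, the copy $x_0'$ is regular and has the type of $x_0$. The other regular signals have total probability at most $Je^{-p}$. For good $x_0$ put

$$K=\{x\in B_2:\ \|x\|_{(i)}\le\|x_0\|_{(i)}\text{ for all }i\}.$$

The set $2K$ contains all regular signals of that type, so Proposition 5 applies to $2K$.

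In both cases $c_1p^{-1}\sqrt{r/\Theta}\le2w(K)+5\sqrt p$. Squaring gives $w(K)^2/16\ge c_1^2r/(128p^2\Theta)-p$. Take $c=c_1^2/128$ and apply Proposition 6. The regularizer is no larger on $K$ than at $x_0$, which proves (14). ∎

The factor $J$ accounts for what the optimal weights reveal about $x_0$. For a fixed number of norms that are within polynomial factors of $\|\cdot\|_2$, it is $O(\log^kd)$, whereas $e^{-p}\le1/d$.

## 3 Sparse and low-rank matrices

### 3.1 Setting

Let $1\le s\le n$. Let $u$ be uniformly distributed on the vectors in $\mathbb R^n$ with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. We use the atoms

$$\xi=u^{(1)}\otimes\dots\otimes u^{(L)}\tag{15}$$

with independent copies of $u$, so that $d=n^L$ and $\alpha_2=1/d$. For $L=2$ the signal (5) lies in the class $\mathbb M^{n\times n}_{r,s,s}$ of [1]. We allow any $L\ge2$ for use in Section 4. Put

$$\omega=\max\{1/s,\,1/\sqrt n\},\qquad\zeta=\min\{1,\,s^2/n\}=\frac1{n\omega^2},\qquad r_*=s\,\zeta^{-L}.$$

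Note that $r_*\ge\max\{s,n/s\}$.

**Lemma 8 (Moments of sparse product atoms).** *For the atoms (15) and $r\le n$,*

$$\Theta\le2e^2(2p)^{L-2}\,\omega^L\max\{1,\sqrt{r/r_*}\}.$$

*Proof.* Let $\mathcal K$ be the positive semidefinite integral operator with kernel $\langle u,u'\rangle^\ell$ with respect to the law of $u$. By symmetry, constants are eigenfunctions. Call their eigenvalue $\alpha'$, and let $\beta'$ be the norm of $\mathcal K$ on functions of mean zero. The covariance of $\xi^{\otimes\ell}$ has the same nonzero spectrum as the restriction of $\mathcal K^{\otimes L}$ to functions of mean zero. Hence

$$\alpha_\ell=(\alpha')^L,\qquad\beta_\ell\le\beta'\max\{\alpha',\beta'\}^{L-1}.\tag{16}$$

Expand $\langle u,u'\rangle^\ell$ as a sum over tuples in $[n]^\ell$, and group the tuples by the set $S$ of indices of odd multiplicity. This gives $\mathcal K=\sum_S\mathcal K_S$. By sign symmetry the summands have mutually orthogonal ranges.

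We bound the absolute row sums of $\mathcal K_S$. Fix $u$. Only tuples inside its support contribute. A tuple with $t$ distinct indices outside $S$ has $|S|+2t\le\ell$ and contributes at most $s^{-\ell}(s/n)^{|S|+t}$. Label the elements of $S$ by $1,\dots,|S|$ and the other indices in order of first appearance. The tuple is then determined by one of at most $\ell^\ell$ words, which fixes $t$, and one of at most $s^t$ choices of the other indices. The Schur test gives

$$\|\mathcal K_S\|\le\ell^\ell\max_t\ s^{-(\ell-|S|-2t)}n^{-|S|-t}\le(\ell\omega)^\ell n^{-|S|/2}.\tag{17}$$

If $\ell$ is odd, then $S\neq\emptyset$. By (16) and (17), $\alpha_\ell=0$ and $r\beta_\ell\le(\ell\omega)^{L\ell}$.

Let $\ell$ be even. The kernel of $\mathcal K$ is nonnegative with constant row sums, so $\beta'\le\alpha'$. For $S=\emptyset$ we have $t\ge1$ in (17), which gives $\alpha'\le(\ell\omega)^\ell\zeta$. For $S\neq\emptyset$ we have $|S|\ge2$, so $\|\mathcal K_S\|\le(\ell\omega)^\ell/n\le(\ell\omega)^\ell\zeta/s$.

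It remains to bound $\mathcal K_\emptyset$ on functions of mean zero. Its kernel depends only on the supports $I,I'$ of $u,u'$, and it is a nonnegative combination of the kernels $\binom{|I\cap I'|}t$ with $t\le\min\{s,\ell/2\}$. So $\mathcal K_\emptyset/\alpha'$ is a mixture of the following Markov steps: keep a random $t$-subset of $I$ and complete it uniformly to an $s$-set.

Suppose two starting sets differ by one exchange. With probability $1-t/s$ the kept subset avoids the exchanged element, and the two steps can be coupled to agree. Otherwise they can be coupled to differ by at most one exchange. The step therefore multiplies Lipschitz constants for the exchange distance by at most $t/s$. In particular, its eigenvalues on nonconstant eigenfunctions are at most $t/s$.

Altogether $\beta'\le\ell(\ell\omega)^\ell\zeta/s$, and (16) gives

$$\alpha_\ell+r\beta_\ell\le(\ell\omega)^{L\ell}(1+\ell r/r_*)$$

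for even $\ell$. Insert the two cases into (6), and use $\ell!\ge(\ell/e)^\ell$ and $(1+\ell)^{1/\ell}\le2$. ∎

### 3.2 The lower bound

**Corollary 9 (Sparse and low-rank matrices).** *Let $x_0$ be given by (5) and (15) with $L=2$. Assume $rs\le n$ or, more generally, $r\le\min\{n,r_*\}$, where $r_*=\max\{s,n^2/s^3\}$. For every regularizer and every $p$ as in Theorem 7, the bound (14) holds with*

$$\kappa=c'\,\frac{r\min\{n,s^2\}}{p^2}-p,$$

*except for signals of total probability at most $4/n^2+Je^{-p}$. Here $c'>0$ is an absolute constant.*

*Proof.* Lemma 8 gives $\Theta\le2e^2/\min\{n,s^2\}$. Insert this into (13). ∎

For polynomial size we can take $p=O(\log n)$. The lower bound then has order $r\min\{n,s^2\}/\log^2n$ as soon as $r\min\{n,s^2\}\gg\log^3n$. Conversely, the $\ell_1$-norm succeeds with $O(rs^2\log n)$ measurements and the nuclear norm with $O(rn)$ [4]. So the better of these two norms is optimal, up to logarithms, among all semidefinite regularizers of polynomial size. Saving a factor $n^\varepsilon$ over $r\min\{n,s^2\}$ requires size $\exp(\Omega(n^{\varepsilon/3}))$.

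The corollary can exceed (3) by a large factor even for simple norms. Take $s=n^{3/4}$ and $r=n^{1/4}$, and combine the $\ell_1$-norm, the nuclear norm and the $\ell_\infty$-norm. With high probability each entry is covered by $O(1)$ atoms, so $\|x_0\|_{\ell_\infty}^2=O(1/(rs^2))$ and (3) is $O(n^{1/4})$. Corollary 9 gives $\Omega(n^{5/4}/\log^2n)$, and $O(n^{5/4})$ measurements suffice.

## 4 Low-rank tensors

For $L\ge3$, the signal built from (15) has CP rank at most $r$. The choice $s=n$ imposes no sparsity and gives $r_*=n$.

**Corollary 10 (Low-rank tensors).** *Let $x_0$ be given by (5) and (15), with $r\le\min\{n,r_*\}$. For every regularizer and every $p$ as in Theorem 7, the bound (14) holds with*

$$\kappa=c_L\,\frac{r\min\{n^{L/2},s^L\}}{p^L}-p,$$

*except for signals of total probability at most $4/n^L+Je^{-p}$. Here $c_L>0$ depends only on $L$. In particular, for $s=n$ and every $r\le n$ one can take $\kappa=c_L\,rn^{L/2}/p^L-p$.*

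*Proof.* Lemma 8 gives $\Theta\le2e^2(2p)^{L-2}\omega^L$. Insert this into (13). ∎

For even $L$, the nuclear norm of one square matricization succeeds with $O(rn^{L/2})$ measurements [3]. The $\ell_1$-norm succeeds with $O_L(rs^L\log n)$. At polynomial size, Corollary 10 is therefore sharp up to logarithms for all even $L$, and for odd $L$ when $s\le\sqrt n$. For $L=4$ it extends the rate $rn^2$ of [1] from maxima of square nuclear norms to all regularizers of polynomial size.

The theta body of a fixed level $t$ for the tensor nuclear norm has a lift of size at most $\binom{d+t}t$. It therefore needs $\Omega(rn^{L/2}/\log^Ln)$ measurements for every $r\le n$. For $L\ge3$ this rules out, at each fixed level, the rate $O(rLn)$ conjectured for these relaxations in [7].

## 5 Conclusion and outlook

We have shown that the sampling rates found in [1] for particular combinations of norms, including their linear growth with the rank, persist up to logarithms for all semidefinite regularizers of polynomial size. The bounds are unconditional, assume no symmetry of the regularizer and allow optimal tuning of the weights.

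Several gaps remain. Our bound loses powers of $p$, so (3) is still the better estimate for the specific norms studied in [1], and (3) needs no size assumption. For dense tensors of odd order, a factor $\sqrt n$ separates Corollary 10 from the guarantee for matricizations.

Finally, for $r_*<r\le n$, Lemma 8 gives both corollaries only with $\sqrt{rr_*}$ in place of $r$. The loss comes from fluctuations in the number of atoms that meet a given row or slice. Removing it, and reaching tensor ranks above $n$ with a linear bound, seems to require a noise functional that depends on the planted atoms.
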